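# Online Bidding under RoS Constraints from Aggregate Value Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an advertiser who maximizes value under budget and Return-on-Spend (RoS) constraints and does not know what an impression is worth. The UCB-RoS algorithm of Vijayan et al. uses the values of its wins only through their sum. This suggests that a few aggregate reports, each giving the total value won in a time window, could replace per-impression feedback. We determine how many reports are needed.

If values are independent of the competition, $O(\log\log T)$ reports give $\widetilde O(\sqrt T)$ regret and constraint violation over $T$ rounds. Without independence, we prove that the minimax rate with $M$ reports is
$$\widetilde\Theta\left(\frac TM+\frac{T^{3/4}}{M^{1/4}}\right).$$
Hence the rate $\widetilde O(\sqrt T)$ requires nearly one report per auction. Our algorithm runs in polynomial time, uses equally spaced reports, applies to all monotone auctions, and needs no Slater point. The lower bound holds in second-price auctions with a known price distribution, even if the windows are chosen adaptively and in hindsight.

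## 1 Introduction

An advertiser learns the outcome and price of an auction immediately. Its information about value is much coarser. Privacy-preserving measurement systems release conversions in aggregate [5], so the advertiser may know what yesterday's impressions earned in total without knowing which of them earned it.

Vijayan et al. [19] study bidding under budget and RoS constraints when a value is revealed only after a win. Their algorithm, UCB-RoS, appears well suited to aggregate feedback, since its only value statistic is the total value divided by the number of wins. This statistic suffices when the value is independent of the competing bids. However, competitors often bid more for impressions that are worth more. The average value of a win then depends on the bid, and the advertiser has to learn a curve.

We therefore ask: *how well can an advertiser bid if it sees only $M$ totals of the value it has won?*

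### 1.1 Our Main Result

A *report* reveals the total value won in an interval of past rounds. The *loss* of an algorithm is the largest of its expected regret, RoS violation and budget violation (Section 2).

**Theorem (Informal; see Theorems 3.6 and 4.3).** *With $M\le T$ reports, the minimax loss is $T/M+T^{3/4}/M^{1/4}$, up to factors polylogarithmic in $T$ and the number of bids $|\mathcal B|$.*

The second term arises from the combination of dependent values and aggregation over time. Removing either one changes the answer (Proposition 4.5).

| Value and auction | A report sums over | Loss, up to logarithms |
|---|---|---|
| independent | a time window | $\sqrt T$, with $O(\log\log T)$ reports |
| dependent | any chosen set of rounds | $T/M+\sqrt T$ |
| dependent | a time window | $T/M+T^{3/4}/M^{1/4}$ |

**Comparison to prior work.** Vijayan et al. [19] observe the value of every win. Their regret has leading term $\sqrt{\bar vT\log(|\mathcal B|T)/V}$, where $\bar v$ is the mean value and $V$ is the optimal value per round. They credit a bid with $\bar v$ times its winning probability, which presupposes that value and allocation are uncorrelated. Hu et al. [14] obtain $\widetilde O(\sqrt T)$ bounds in a contextual model. They use per-round outcomes, a Slater condition, and conditional independence of the outcomes and the competing bid. General constrained bandit algorithms [3, 6] tolerate dependence, but pay a factor $\sqrt{|\mathcal B|}$.

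At $M=T$, our bound is $\widetilde O(\sqrt T)$ without independence, a Slater point or a factor $1/V$, although it has more logarithms than that of [19]. To our knowledge, the dependence on $M$ has not been determined before.

**Computational aspects.** Between reports, the algorithm solves $O(|\mathcal B|)$ linear programs with $|\mathcal B|$ variables each.

### 1.2 Key Technical Contributions

A report carries two kinds of information. Its size estimates the value of the bid that was played. Its correlation with the random composition of the window estimates the differences in value between lower bids.

To see where the rate comes from, divide the bids into $K$ cells, each covering a $1/K$ range of winning probability. Comparing the cells by report size costs about $\sqrt{KT}$. Comparing bids inside a cell by correlation costs about $T/\sqrt{KM}$. The two costs balance at $T^{3/4}/M^{1/4}$.

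There are two obstacles to making this work.

1. Correlation says nothing about bids above the one played. We must therefore keep playing the highest plausible bids, as in elimination methods for one-sided feedback [12]. Without a Slater point, we may have no certified lower bound on $V$ against which to eliminate. Lemma 3.4 provides a substitute: any candidate mixture of bids can be matched by one that stochastically dominates the optimum.

2. Our estimator holds the bid fixed for a whole window, while the constraints call for mixtures. Sampling one bid per window would cause fluctuations of order $T/\sqrt M$, which can far exceed our bound. We avoid them by dependent rounding (Lemma 3.5).

For the lower bound, we hide one profitable bid among $K$ candidates. We show that no time window, however it is chosen, is very informative about many candidates at once.

### 1.3 Related Work

Weed et al. [20] and Feng et al. [11] study bidding with unknown values and no constraints. Feng et al. [10] study RoS constraints with known values. Heymann and Sakhi [13] consider aggregated feedback in a different model, in which the value depends on the time since the last win.

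In batched bandits, $O(\log\log T)$ batches suffice for nearly optimal regret [7, 15], also with Lipschitz rewards [9]. A batch reveals all of its individual rewards, whereas a report is one number. Pike-Burke et al. [16] study rewards that are aggregated through random delays and observed every round.

Our correlation estimator is a paired version of the debiasing idea from learning with label proportions [4, 5]. The two-hypothesis test in [5] already chooses between overall means and bag-level fluctuations. Those works are offline and unconstrained. We also borrow the lattice argument of Topkis [18], the rounding technique of [2, 8], and the Gaussian information calculation used in adaptive sensing [1].

## 2 Preliminaries

We use the auction model of [19]. The bid set $\mathcal B\subset\mathbb R_{\ge0}$ is finite and contains $0$. In rounds $t=1,\dots,T$, with $T\ge2$, the tuples $(v_t,x_t,p_t)$ are drawn i.i.d. from an unknown, arbitrary joint law. Here $v_t\in[0,1]$ is the value, and $x_t,p_t:\mathcal B\to[0,1]$ are nondecreasing allocation and payment functions with $p_t(0)=0$. We write $q_t=x_tp_t$.

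The bidder submits $b_t$ and wins with probability $x_t(b_t)$. It then observes $x_t(\cdot)$, $p_t(\cdot)$ and whether it won. It does not observe $v_t$. Instead, at most $M$ times, it may choose an interval of completed rounds and learn the sum of $v_t$ over its wins in that interval.

**Analysis setup.** Let
$$R(b)=\mathbb E[v_tx_t(b)],\qquad Q(b)=\mathbb E[q_t(b)],\qquad F(b)=\mathbb E[x_t(b)].$$
For a distribution $w$ on $\mathcal B$ and a function $f$, write $f(w)=\sum_bw(b)f(b)$. The *tail* of $w$ is $w(\ge b)=\sum_{b'\ge b}w(b')$. With budget $\rho T$ and RoS target normalized to one, the benchmark is
$$V=\max_w\{R(w):Q(w)\le R(w),\ Q(w)\le\rho\},\tag{2.1}$$
and $w^*$ denotes a maximizer. Under independence $R=\bar vF$, and (2.1) is the benchmark of [19]. Define
$$\mathsf{Regret}=TV-\sum_tv_tx_t(b_t),$$
$$\mathsf{Viol}_{\rm RoS}=\sum_t\big(q_t(b_t)-v_tx_t(b_t)\big),\qquad \mathsf{Viol}_{\rm bud}=\sum_tq_t(b_t)-\rho T.$$
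The loss is the maximum of the expectations of these three quantities.

**Thresholds.** Represent a win as the event $U_t\le x_t(b_t)$, where $U_t$ is independent and uniform on $[0,1]$. Let $d_t=\min\{b:x_t(b)\ge U_t\}$, with $\min\emptyset=\infty$. Then the bidder wins exactly when $b_t\ge d_t$, and
$$R(b)=\mathbb E[v_t\mathbf 1\{d_t\le b\}],\qquad F(b)=\mathbb P(d_t\le b).$$
The bidder can redraw $U_t$ from its conditional law given $x_t(b_t)$ and the outcome. This changes no joint distribution, so we may assume that it observes $d_t$.

An *interval* of bids is a set of consecutive elements of $\mathcal B$. The symbol $\bot$ denotes a formal bid below $0$ at which all functions vanish. We use $\lesssim$ to hide absolute constants, and set $L=\lceil4\log_2(2|\mathcal B|T)\rceil$.

## 3 Agg-RoS

Let $n=\lceil T/M\rceil$ and $S=\lfloor T/(2n)\rfloor$. The algorithm runs for $S$ epochs. In epoch $s$, it submits one bid $B_s$ for two consecutive windows of $n$ rounds and receives their reports $Y_s,Y'_s$. This uses $2S\le M$ reports.

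Let $c_s(J)$ be the number of epochs $r<s$ with $B_r\in J$. For $s\ge2$, let $\widehat F_s$ and $\widehat Q_s$ be the averages of $x_t$ and $q_t$ over the rounds of earlier epochs, and let $\eta_s=\min\{1,\sqrt{L/(ns)}\}$. Set $\widehat F_1=\widehat Q_1=0$ and $\eta_1=1$.

For $\bot\le a<a'\le B_s$, let $N$ and $N'$ count the rounds with $a<d_t\le a'$ in the two windows of epoch $s$. Define
$$Z_s(a,a')=\frac{(Y_s-Y_s')(N-N')}{2n}+\frac{Y_sN'}{n^2}.$$
The following lemma, proved in Appendix B, bounds the variance of this estimator uniformly in the window length.

**Lemma 3.1.** *Given the past and $B_s\ge a'$, the variable $Z_s(a,a')$ has mean $R(a')-R(a)$ and second moment at most $5(F(a')-F(a))$.*

**Constructing confidence sets.** Before epoch $s$, we have $j=c_s(\ge a')$ such samples for the pair $(a,a')$. If $j<L$, set $\widehat\Delta_s(a,a')=0$. Otherwise, split the first $L\lfloor j/L\rfloor$ samples into $L$ equal consecutive groups, and let $\widehat\Delta_s(a,a')$ be the median of the group means.

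Let $\mathcal C_s$ be the set of functions $f:\mathcal B\to[0,1]$ such that, for all $a<a'$ and all intervals $J$,
$$\big|f(a')-f(a)-\widehat\Delta_s(a,a')\big|\le18\sqrt{\frac{L\,(\widehat F_s(a')-\widehat F_s(a)+2\eta_s)}{c_s(\ge a')+L}},\tag{3.1}$$
$$\Big|\sum_{r<s:\,B_r\in J}\big(f(B_r)-Y_r/n\big)\Big|\le\sqrt{L\,c_s(J)/n}.\tag{3.2}$$
Let $R_s^+(b)$ and $R_s^-(b)$ be the maximum and minimum of $f(b)$ over $\mathcal C_s$. If $\mathcal C_s$ is empty, set them to $1$ and $0$. Write $\sigma_s=R_s^+-R_s^-$. The next two lemmas are proved in Appendices B and C.

**Lemma 3.2.** *With probability at least $1-1/(4T)$, for all $s$ we have $R\in\mathcal C_s$, $\|\widehat F_s-F\|_\infty\le\eta_s$ and $\|\widehat Q_s-Q\|_\infty\le\eta_s$.*

**Lemma 3.3.** *On that event, $\sigma_s(b)\lesssim\sqrt{L/(c_s(\ge b)+L)}$. Moreover, if $J\ni b$ is an interval with $c_s(J)\ge1$ on which $F$ varies by at most $\delta$, then*
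$$\sigma_s(b)\lesssim\sqrt{\frac{L}{n\,c_s(J)}}+\sqrt{\frac{L(\delta+\eta_s)}{c_s(\ge b)+L}}.$$

**Updating the bid.** We maintain a cap $H_s:\mathcal B\to[0,1]$ on tails, starting from $H_0\equiv1$. Let $\mathcal W_s$ be the set of distributions with $w(\ge b)\le H_{s-1}(b)$ for all $b$. First compute an optimistic solution
$$u_s\in\arg\max_{w\in\mathcal W_s}\Big\{R_s^+(w):\widehat Q_s(w)-\eta_s\le\min\{\rho,R_s^+(w)\}\Big\}.\tag{3.3}$$
The point mass at $0$ is always feasible. Put $V_s=R_s^+(u_s)$ and $\beta_s=\min\{\rho,V_s\}$. The mixtures that may be as good as $u_s$ form the polytope
$$\mathcal A_s=\big\{w\in\mathcal W_s:\widehat Q_s(w)\le\beta_s+3\eta_s,\ \ R_s^+(w)\ge R_s^-(u_s)\big\},$$
which contains $u_s$. The new cap is $H_s(b)=\max_{w\in\mathcal A_s}w(\ge b)$. Note that $H_s\le H_{s-1}$ and $H_s(0)=1$.

For $i=0,\dots,L-1$, let $a_i$ be the largest bid with $H_s(a_i)\ge2^{-i}$. Choose $w^i\in\mathcal A_s$ with $w^i(\ge a_i)=H_s(a_i)$. The planned mixture is
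$$w_s=\frac12u_s+\frac1{2L}\sum_{i=0}^{L-1}w^i\ \in\mathcal A_s.\tag{3.4}$$
The next lemma, proved in Appendix D, will show that the caps never exclude $w^*$.

**Lemma 3.4.** *For every distribution $u$, there is a distribution $w'$ with $R(w')\ge R(u)$, $Q(w')\le\max\{Q(u),Q(w^*)\}$, and*
$$w^*(\ge b)\le w'(\ge b)\le\max\{w^*(\ge b),u(\ge b)\}\quad\text{for all }b.$$

**Rounding the mixture.** A *ticket* is a triple consisting of a bid, a value label and a spend label. We keep a buffer of weighted tickets, which starts with weight $2$ on $(0,0,0)$. In epoch $s$ we do the following.

1. For each $b$, add weight $w_s(b)$ on the ticket $(b,\,R_s^-(b),\,\widehat Q_s(b)+\eta_s)$.
2. While at least four tickets have positive weight, choose a nonzero change of four such weights that preserves the total weight and both weighted label sums. Move in this direction or its opposite until a weight vanishes. Choose the sign at random so that the expected move is zero.
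3. Now weight $3$ lies on at most three tickets. Remove one unit from a heaviest ticket, and let $B_s$ be its bid.

Let $A_s(J)=\sum_{r<s}w_r(J)$. The following lemma is proved in Appendix E.

**Lemma 3.5.** *(a) If $R_s^-\le R$ and $Q\le\widehat Q_s+\eta_s$ for all $s$, then*
$$\sum_sR(B_s)\ge\sum_sR_s^-(w_s)-2,\qquad\sum_sQ(B_s)\le\sum_s\big(\widehat Q_s(w_s)+\eta_s\big).$$
*(b) With probability at least $1-1/(4T)$, we have $A_s(J)\le6(c_s(J)+L)$ for all $s$ and all intervals $J$.*

> **Algorithm 3.1: Agg-RoS**
>
> **Input:** $\mathcal B,\rho,T,M$. For $s=1,\dots,S$:
> 1. Compute $R_s^\pm$ from (3.1) and (3.2).
> 2. Compute $u_s$, $H_s$ and $w_s$ as in (3.3) and (3.4).
> 3. Round $w_s$ to a bid $B_s$.
> 4. Submit $B_s$ for $2n$ rounds and request the two reports.
>
> Bid $0$ in the remaining rounds.

**Regret and constraint violation bound.** We call an execution *clean* if the events of Lemmas 3.2 and 3.5(b) hold.

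**Theorem 3.6.** *For every joint law and every $1\le M\le T$, with probability at least $1-1/T$, Algorithm 3.1 satisfies*
$$\max\{\mathsf{Regret},\mathsf{Viol}_{\rm RoS},\mathsf{Viol}_{\rm bud}\}\lesssim L^3\left(\frac TM+\frac{T^{3/4}}{M^{1/4}}\right).$$
*The same bound holds for its loss.*

*Proof.* Consider a clean execution.

*Step 1: the optimum survives.* We show by induction that $w^*\in\mathcal W_s$. This holds for $s=1$. If it holds for $s$, then $w^*$ is feasible in (3.3). Hence $V_s\ge V$ and $Q(w^*)\le\beta_s$. Also $Q(u_s)\le\beta_s+2\eta_s$.

Apply Lemma 3.4 to $u_s$. The resulting $w'$ lies in $\mathcal W_s$, because $u_s$ and $w^*$ do. It satisfies $\widehat Q_s(w')\le\beta_s+3\eta_s$ and $R_s^+(w')\ge R(u_s)\ge R_s^-(u_s)$. Thus $w'\in\mathcal A_s$, so $H_s(b)\ge w'(\ge b)\ge w^*(\ge b)$. This completes the induction.

*Step 2: reduction to widths.* Since $w_s\in\mathcal A_s$ and $w_s\ge u_s/2$,
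$$R_s^-(w_s)=R_s^+(w_s)-\sigma_s(w_s)\ge V_s-\sigma_s(u_s)-\sigma_s(w_s)\ge V_s-3\sigma_s(w_s).$$
Lemma 3.5(a) then gives
$$\sum_sR(B_s)\ge\sum_sV_s-3\sum_s\sigma_s(w_s)-2,\qquad\sum_sQ(B_s)\le\sum_s\beta_s+4\sum_s\eta_s.\tag{3.5}$$

*Step 3: coverage.* Suppose $H_s(b)\ge2^{1-L}$, and take the least $i$ with $2^{-i}\le H_s(b)$. Then $a_i\ge b$, so $w^i(\ge b)\ge2^{-i}\ge H_s(b)/2$. Hence, for every $b$,
$$w_s(\ge b)\ge\frac{H_s(b)}{4L}-2^{-L}.$$
The caps decrease with $s$, so $A_s(\ge b)\ge(s-1)H_s(b)/(4L)-1$. By Lemma 3.5(b),
$$c_s(\ge b)+L\ge\frac{sH_s(b)}{32L}\ge\frac{s\,w_s(\ge b)}{32L}.\tag{3.6}$$
The intervals $(w_s(>b),w_s(\ge b)]$ partition $(0,1]$ and have lengths $w_s(b)$. Therefore
$$\Gamma_s:=\sum_b\frac{w_s(b)}{c_s(\ge b)+L}\le\int_0^1\min\Big\{1,\frac{32L}{sy}\Big\}\,dy\lesssim\frac{L^2}{s}.\tag{3.7}$$

*Step 4: summing the widths.* Let $k=\lceil S/\sqrt n\rceil$. For $i=0,\dots,L$, partition $[0,1]$ into $2^i$ dyadic intervals, and call their preimages under $F$ the *cells* of level $i$. Each cell is an interval of bids. A cell $J$ is *heavy* in epoch $s$ if $A_s(J)\ge6(k+L)$, and *light* otherwise. By Lemma 3.5(b), a heavy cell has $c_s(J)\ge k$.

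Let $\delta_s(b)=2^{-i}$ for the deepest level $i$ at which the cell of $b$ is heavy. If there is no such level, let $\delta_s(b)=1$. In either case, Lemma 3.3 gives
$$\sigma_s(b)\lesssim\sqrt{\frac L{nk}}+\sqrt{\frac{L(\delta_s(b)+\eta_s)}{c_s(\ge b)+L}}.$$
We also have
$$\delta_s(b)\le2^{-L}+\sum_{i=0}^L2^{1-i}\,\mathbf 1\{\text{the level-$i$ cell of $b$ is light}\}.$$
A cell receives total planned weight at most $6(k+L)+1$ while it is light, and level $i$ has $2^i$ cells. Thus $\sum_s\delta_s(w_s)\lesssim L(k+L)$. By Cauchy–Schwarz and (3.7),
$$\begin{aligned}\sum_s\sigma_s(w_s)&\lesssim S\sqrt{\frac L{nk}}+\sqrt{L\Big(\sum_s\delta_s(w_s)\Big)\Big(\sum_s\Gamma_s\Big)}+\sum_s\sqrt{L\eta_s\Gamma_s}\\&\lesssim\sqrt{LS}\,n^{-1/4}+L^3\sqrt k+\big(1+L^{7/4}S^{1/4}n^{-1/4}\big)\\&\lesssim L^3\big(1+\sqrt S\,n^{-1/4}\big).\end{aligned}$$

*Step 5: conclusion.* We have $V_s\ge V$, $\beta_s=\min\{\rho,V_s\}$ and $\sum_s\eta_s\lesssim1+\sqrt{LS/n}$. Multiply (3.5) by $2n$ and account for the fewer than $2n$ remaining rounds. Each of
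$$TV-\sum_tR(b_t),\qquad\sum_t\big(Q(b_t)-R(b_t)\big),\qquad\sum_tQ(b_t)-\rho T$$
is then $O(L^3(n+\sqrt T\,n^{1/4}))$. By Fact A.1, the realized value and spend are within $\sqrt{LT}$ of $\sum_tR(b_t)$ and $\sum_tQ(b_t)$, except with probability $4e^{-2L}\le1/(2T)$. Since $n\le2T/M$, the first claim follows. The failure event adds at most $1$ to each expectation. ∎

## 4 Lower Bound

Fix $K\ge8$ and $\rho=1$. Consider second-price auctions in which the highest competing bid $d_t$ equals $1/16$ with probability $1/2$. Otherwise it is uniform on the points
$$z_i=\frac12+\frac{2i-1}{8K},\qquad i=1,\dots,2K.$$
The bidder wins ties, and $\mathcal B=\{0,1/16,z_1,\dots,z_{2K}\}$.

Define $\phi(d)\in\mathbb R^K$ by $\phi(1/16)=0$, $\phi(z_{2j-1})=e_j$ and $\phi(z_{2j})=-e_j$. For $\theta\in\mathbb R^K$, let
$$v_t=\max\{1/4,\,d_t/2\}+\langle\theta,\phi(d_t)\rangle+\xi_t,\tag{4.1}$$
where the $\xi_t$ are i.i.d., centered and independent of the prices. Values lie in $[0,1]$ whenever $\|\theta\|_\infty\le1/8$ and $|\xi_t|\le1/8$.

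The coordinate $\theta_j$ affects the expected value of only one bid, namely $z_{2j-1}$. Let $\tau_j$ be the fraction of rounds in which that bid is submitted. The next two lemmas are proved in Appendix F.

**Lemma 4.1.** *Let $0<h\le1/10$, $\|\theta-he_j\|_\infty\le h/16$ and $|\xi_t|\le1/8$. Then $V\ge7/32$, and the bid $1/16$ satisfies both constraints with slack at least $3/32$. If $\mathbb E\tau_j\le3/8$, then*
$$\mathbb E[\mathsf{Regret}+\mathsf{Viol}_{\rm RoS}]\ge\frac{hT}{64K}.$$

**Lemma 4.2.** *Suppose a deterministic procedure adaptively observes at most $M$ inner products $\langle a_i,G\rangle$, where $G\sim\mathcal N(\mu,\gamma^2I)$. Let $P_\mu$ be the law of its observations, and let $\Pi$ be the orthogonal projection onto the span of the $a_i$. Then*
$$\mathrm{KL}(P_0\|P_\mu)=\frac{\mathbb E_0\|\Pi\mu\|^2}{2\gamma^2}.$$

**Theorem 4.3.** *For every $1\le M\le T$ there is $K=O(T^{1/3}\log T)$ with the following property. Every algorithm with $M$ reports, even one that knows the price distribution, has an instance (4.1) with values in $[0,1]$, $V\ge7/32$ and Slater slack at least $3/32$ on which*
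$$\mathbb E[\mathsf{Regret}+\mathsf{Viol}_{\rm RoS}]\gtrsim\frac1{\log T}\left(\frac TM+\frac{T^{3/4}}{M^{1/4}}\right).$$

*Proof.* We first run the algorithm on Gaussian versions of (4.1), extending it arbitrarily to reports that bounded values could not produce. In each of two cases we construct laws $P_0,\dots,P_K$ for the prices, internal randomness and reports, such that
$$\frac1K\sum_{j=1}^K\mathrm{KL}(P_0\|P_j)\le\frac1{32}.\tag{4.2}$$
Since $\sum_j\tau_j\le1$, Pinsker's and Jensen's inequalities give $\frac1K\sum_j\mathbb E_j\tau_j\le1/K+1/8$. So some $j$ has $\mathbb E_j\tau_j\le1/4$. We apply Lemma 4.2 conditionally on the prices and the internal randomness, whose law is the same under every $P_j$.

*Case 1: $M<T^{1/3}$.* Here $T/M$ is the larger term. Set $\xi_t=0$, $h=1/10$ and $\gamma^2=h^2/(512\ln(16K))$. Draw $\theta\sim\mathcal N(0,\gamma^2I)$ under $P_0$, and $\theta\sim\mathcal N(he_j,\gamma^2I)$ under $P_j$.

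A report is a known constant plus a known linear functional of $\theta$. As $\sum_j\|\Pi e_j\|^2\le M$, Lemma 4.2 gives
$$\sum_j\mathrm{KL}(P_0\|P_j)\le256M\ln(16K).$$
So (4.2) holds for $K=\lceil CM\ln(2M)\rceil$, where $C$ is a large constant.

Take $j$ with $\mathbb E_j\tau_j\le1/4$. Under $P_j$, the event $\|\theta-he_j\|_\infty\le h/16$ has probability at least $7/8$. Hence some fixed $\theta$ in this event has $\mathbb E[\tau_j\mid\theta]\le2/7$. Lemma 4.1 gives the bound $T/(640K)\gtrsim T/(M\log T)$.

*Case 2: $M\ge T^{1/3}$.* Here the second term is the larger one. Set
$$\ell=\ln(16T),\qquad\gamma^2=\frac1{128\ell},\qquad K=\big\lceil8\sqrt{T/M}\,\big\rceil,\qquad h=\frac{\sqrt{K/M}}{500\ell}.$$
Then $K\le9\sqrt{T/M}\le9M$, so $h\le1/10$. Let $\xi_t\sim\mathcal N(0,\gamma^2)$. Take $\theta=0$ under $P_0$ and $\theta=he_j$ under $P_j$.

We apply Lemma 4.2 to the vector with coordinates $G_t=v_t-\max\{1/4,d_t/2\}$. Its mean under $P_j$ is $\mu_j=(h\phi_j(d_t))_{t\le T}$.

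List the wins in time order. Let $X_i=\phi(d_t)$ if the $i$-th win occurs in round $t$, and $X_i=0$ if there is no $i$-th win. The endpoints of the requested windows cut the list into at most $2M+1$ runs of consecutive wins. Every query vector is a sum of indicators of runs. Hence
$$\sum_j\|\Pi\mu_j\|^2\le h^2\sum_{\text{runs }W}\frac1{|W|}\Big\|\sum_{i\in W}X_i\Big\|^2.\tag{4.3}$$

Work under $P_0$. Condition on the history before the $i$-th win, on its round and bid $b$, and on the fact that this round is won. The price is then distributed as $d_t$ given $d_t\le b$. So the conditional mean of $X_i$ is $e_j/(4KF(b))$ if $b=z_{2j-1}$, and zero for all other bids. Its norm is at most $1/(2K)$.

Subtracting these conditional means leaves martingale differences $D_i$ with $\|D_i\|\le2$. Let $\Xi$ be the maximum of $\|\sum_{i\in W}D_i\|^2/|W|$ over *all* integer intervals $W\subseteq\{1,\dots,T\}$. Fact A.3 and a union bound give $P_0(\Xi\ge y)\le2T^2e^{-y/8}$. Thus $\mathbb E_0\Xi\le8(\ln(2T^2)+1)\le16\ell$.

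However the windows were chosen, the right side of (4.3) is at most $h^2\big(T/(2K^2)+6M\Xi\big)$. Its expectation is at most $97h^2M\ell$. Therefore
$$\frac1K\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{64\cdot97\,\ell^2h^2M}{K}=\frac{6208}{500^2}<\frac1{32}.$$

Take $j$ with $\mathbb E_j\tau_j\le1/4$, and clip each $\xi_t$ to $[-1/8,1/8]$. This gives a valid instance. Clipping changes the execution with probability at most $2Te^{-\ell}=1/8$, so $\mathbb E\tau_j\le3/8$ on this instance. Lemma 4.1 gives the bound
$$\frac{hT}{64K}=\frac{T}{32000\,\ell\sqrt{KM}}\gtrsim\frac{T^{3/4}}{M^{1/4}\log T}.\qquad∎$$

**Remark 4.4.** If $M\ge T^{3/5}$, then $hK\le27/500<1/16$ in Case 2. Between consecutive $z_i$, the perturbation falls by at most $2h$, while $d/2$ rises by $1/(8K)$. So $\mathbb E[v_t\mid d_t]$ is nondecreasing. The rate $\widetilde O(\sqrt T)$ thus needs $T/\mathrm{polylog}(T)$ reports even if the mean value is known to be nondecreasing in the price.

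The other two rows of the table in Section 1.1 are established in Appendix G.

**Proposition 4.5.** *(a) If $v_t$ is independent of $(x_t,p_t)$ and $T\ge4$, then $\lceil\log_2\log_2T\rceil$ reports suffice for loss $O(\sqrt{LT}\log\log T)$.*

*(b) If a report may sum over any chosen set of past rounds, then the minimax loss over arbitrary joint laws is $T/M+\sqrt T$, up to factors polylogarithmic in $|\mathcal B|T$.*

## 5 Conclusion and Future Work

When values are independent of the competition, a constrained bidder needs very few value reports. Without independence, every polynomial reduction in the number of reports costs a polynomial factor in loss. Equally spaced windows are as good as adaptively chosen ones, up to logarithmic factors. Reports grouped by price are more useful, since about $\sqrt T$ of them recover the rate of per-impression feedback.

We have not determined the optimal logarithmic factors. As in [19], we bound the constraint violations rather than exclude them. Exact constraint satisfaction, and reports perturbed for differential privacy, are natural next questions.

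## A Standard Concentration Results

**Fact A.1 (Azuma–Hoeffding).** Let $D_1,\dots,D_m$ be martingale differences, each lying in an interval of length $1$ determined by the past. Then $\mathbb P(|\sum_iD_i|>\sqrt{Lm})\le2e^{-2L}$.

**Fact A.2 (Ville).** A nonnegative supermartingale $\Phi$ satisfies $\mathbb P(\sup_i\Phi_i\ge y)\le\mathbb E\Phi_0/y$ for $y>0$.

**Fact A.3 ([17, Theorem 3.5]).** Let $D_1,\dots,D_m$ be martingale differences in a Euclidean space with $\|D_i\|\le a$. Then $\mathbb P(\|\sum_iD_i\|\ge y)\le2\exp(-y^2/(2ma^2))$ for $y>0$.

## B Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Write $\pi=F(a')-F(a)$ and $\Delta=R(a')-R(a)$. Pair the $i$-th rounds of the two windows. Let $\alpha_i$ be the difference of the values won in these rounds, and let $\zeta_i$ be the difference of their indicators $\mathbf 1\{a<d_t\le a'\}$.

The pairs $(\alpha_i,\zeta_i)$ are i.i.d. and centered, with $|\alpha_i|\le1$ and $\mathbb E\zeta_i^2\le2\pi$. Since $a'\le B_s$, we have $\mathbb E\alpha_i\zeta_i=2(\Delta-R(B_s)\pi)$. So the first term of $Z_s$ has mean $\Delta-R(B_s)\pi$. The second has mean $R(B_s)\pi$, because the windows are independent.

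Next,
$$\mathbb E\Big[\Big(\sum_i\alpha_i\Big)^2\Big(\sum_i\zeta_i\Big)^2\Big]=n\mathbb E\alpha_1^2\zeta_1^2+n(n-1)\big(\mathbb E\alpha_1^2\,\mathbb E\zeta_1^2+2(\mathbb E\alpha_1\zeta_1)^2\big)\le6n^2\pi.$$
So the first term has second moment at most $3\pi/2$. The square of the second term is at most $N'/n$, which has mean $\pi$. Hence $\mathbb EZ_s^2\le2(3\pi/2+\pi)=5\pi$. ∎

*Proof of Lemma 3.2.* For $s\ge2$, the estimates $\widehat F_s(b)$ and $\widehat Q_s(b)$ average at least $ns$ samples. By Fact A.1, each has error above $\eta_s$ with probability at most $2e^{-2L}$.

For (3.2), fix $J$ and $j$. Apply Fact A.1 to the centered values won in the first windows of the first $j$ epochs with $B_r\in J$, padding with zeros if there are fewer such epochs. The inequality fails for $f=R$ with probability at most $2e^{-2L}$.

For (3.1), fix $a,a'$ and $j$, and keep the notation $\pi,\Delta$. We claim that the estimate from $j$ samples has error at most $18\sqrt{L\pi/(j+L)}$, except with probability $2^{-L}$. For $j<L$ this is immediate, as $0\le\Delta\le\pi\le1$.

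For $j\ge L$, pad the sequence of samples with the constant $\Delta$ if it ends early. By Lemma 3.1, the centered samples are martingale differences with conditional variance at most $5\pi$. The group size is $g=\lfloor j/L\rfloor\ge(j+L)/(4L)$. Given the earlier groups, Chebyshev's inequality shows that a group mean has error above $\sqrt{80\pi/g}$ with probability at most $1/16$. The probability that at least half of the groups do so is at most $2^L16^{-L/2}=2^{-L}$. Since $\sqrt{320}<18$, the claim follows. When $\|\widehat F_s-F\|_\infty\le\eta_s$, it implies (3.1) for $f=R$.

There are at most $4|\mathcal B|^2T$ events in all, each of probability at most $2^{-L}$. Their union has probability at most $1/(4T)$. ∎

## C Proof of Lemma 3.3

Let $f\in\mathcal C_s$ and $e=f-R$. It suffices to bound $|e(b)|$. Both $f$ and $R$ satisfy (3.1), so
$$|e(a')-e(a)|\le36\sqrt{\frac{L(F(a')-F(a)+4\eta_s)}{c_s(\ge a')+L}}.\tag{C.1}$$
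Taking $a=\bot$ and $a'=b$ proves the first claim.

For the second claim, let $j=c_s(J)$, and list the earlier epochs' bids in $J$ as $y_1\ge\dots\ge y_j$. By (3.2), $|\frac1j\sum_ie(y_i)|\le2\sqrt{L/(nj)}$. By (C.1),
$$|e(b)-e(y_i)|\le36\sqrt{L(\delta+4\eta_s)}\left(\frac1{\sqrt{c_s(\ge b)+L}}+\frac1{\sqrt{c_s(\ge y_i)+L}}\right).$$
Let $m$ be the number of earlier epochs with bids above $J$. Then $c_s(\ge y_i)\ge m+i$ and $c_s(\ge b)\le m+j$. Consequently,
$$\frac1j\sum_{i=1}^j\frac1{\sqrt{c_s(\ge y_i)+L}}\le\frac{2\big(\sqrt{m+L+j}-\sqrt{m+L}\big)}{j}\le\frac2{\sqrt{c_s(\ge b)+L}}.$$
Now use $|e(b)|\le|\frac1j\sum_ie(y_i)|+\frac1j\sum_i|e(b)-e(y_i)|$. ∎

## D Proof of Lemma 3.4

The distribution $w^*$ maximizes $R(w)$ subject to the single constraint $Q(w)\le Q(w^*)$, since any better $w$ would also be feasible in (2.1). So if $Q(u)\le Q(w^*)$, we may take $w'=w^*$.

Suppose $Q(u)>Q(w^*)$. By linear programming duality, there is $\lambda\ge0$ such that $w^*$ maximizes $G=R-\lambda Q$ over all distributions. Let $u^\vee$ and $u^\wedge$ be the distributions whose tails are the pointwise maximum and minimum of the tails of $u$ and $w^*$. Then $u^\vee+u^\wedge=u+w^*$, so
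$$G(u^\vee)=G(u)+G(w^*)-G(u^\wedge)\ge G(u).$$
Since $Q$ is nondecreasing, $Q(u^\vee)\ge Q(u)>Q(w^*)$. Hence some convex combination $w'$ of $u^\vee$ and $w^*$ has $Q(w')=Q(u)$. It satisfies $G(w')\ge G(u)$, and therefore $R(w')\ge R(u)$. Its tail lies between those of $w^*$ and $u^\vee$. ∎

## E Proof of Lemma 3.5

(a) Step 2 of the rounding preserves both weighted label sums. So the labels removed sum to the labels added minus those left in the buffer. The final buffer has weight $2$, value labels at most $1$, and nonnegative spend labels. Each ticket with bid $b$ has value label at most $R(b)$ and spend label at least $Q(b)$. Both inequalities follow.

(b) Fix $J$. At any point of the procedure, let $\nu\in[0,3]$ be the buffer weight on bids in $J$. Let $A$ be the weight added to such bids in step 1 so far, and let $c$ be the number of units removed from them. Put
$$\Phi=(6-\nu)\,e^{A/6-c}.$$
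Adding weight $a$ does not increase $\Phi$, since $6-\nu-a\le(6-\nu)e^{-a/6}$. A random move preserves its conditional expectation. Removing a unit from $J$ multiplies it by at most $4/(3e)<1$.

Thus $\Phi$ is a supermartingale with $\Phi_0\le6$. By Fact A.2, it stays below $3e^L$ except with probability $2e^{-L}$. In that case $A/6-c\le L$ throughout. A union bound over at most $|\mathcal B|^2$ intervals finishes the proof. ∎

## F Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Note that $\|\theta\|_\infty\le17/160<1/8$. Let $\Lambda=2R-Q$. Direct computation gives $\Lambda(0)=0$ and
$$\Lambda(1/16)=\Lambda(z_{2i})=\frac7{32},\qquad\Lambda(z_{2i-1})=\frac7{32}+\frac{\theta_i}{2K}.$$
The RoS slack $R-Q$ equals $3/32$ at the bid $1/16$ and $-3/32$ at $z_{2K}$. It decreases in between, because the mean value at price $z_i$ is below $z_i$. The budget slack at $1/16$ is $31/32$.

We can therefore mix $z_{2j-1}$ with one of these two bids to obtain a distribution $w$ with $R(w)=Q(w)$ and $w(z_{2j-1})\ge1/2$. Then
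$$V\ge R(w)=\Lambda(w)\ge\frac7{32}+\frac{15}{32}\cdot\frac h{2K}.$$
On the other hand, $\Lambda(b)\le\frac7{32}+\frac h{2K}\big(\frac1{16}+\mathbf 1\{b=z_{2j-1}\}\big)$ for every $b$. Hence
$$\mathbb E[\mathsf{Regret}+\mathsf{Viol}_{\rm RoS}]=TV-\mathbb E\sum_t\Lambda(b_t)\ge\frac{hT}{2K}\Big(\frac{15}{32}-\frac1{16}-\frac38\Big)=\frac{hT}{64K}.\qquad∎$$

*Proof of Lemma 4.2.* Apply Gram–Schmidt to the queries as they are made, discarding those in the span of earlier ones. This gives an equivalent experiment with adaptively chosen orthonormal queries $o_i$. Given the earlier answers, $\langle o_i,G\rangle\sim\mathcal N(\langle o_i,\mu\rangle,\gamma^2)$. By the chain rule, the divergence equals $\mathbb E_0\sum_i\langle o_i,\mu\rangle^2/(2\gamma^2)$. ∎

## G Proof of Proposition 4.5

(a) We run a version of UCB-RoS on the batching grid of [7, 15], measured in wins. Let $I=\lceil\log_2\log_2T\rceil$, let $N_i=\lceil T^{1-2^{-i}}\rceil$ for $1\le i\le I$, and let $N_{I+1}=T$. Start with $v^+=1$. When the number of wins reaches $N_i$, for $i\le I$, request the total $Y$ so far and set $v^+=\min\{1,Y/N_i+\sqrt{L/N_i}\}$.

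In round $t\ge2$, let $\widehat F,\widehat Q$ be the empirical means and put $\eta=\sqrt{L/(t-1)}$. Let $R^+=v^+(\widehat F+\eta)$. Sample the bid from a distribution $w_t$ that maximizes $R^+(w)$ subject to $\widehat Q(w)-\eta\le\min\{\rho,R^+(w)\}$.

By independence, the values of successive wins are i.i.d. with mean $\bar v$. So by Fact A.1, all confidence bounds hold with probability at least $1-1/T$. When they hold, $w^*$ is feasible, and each of $V-R(w_t)$, $Q(w_t)-R(w_t)$ and $Q(w_t)-\rho$ is at most
$$4\eta+(v^+-\bar v)_+F(w_t).$$
The first terms sum to $O(\sqrt{LT})$. Since $F(w_t)$ is the conditional probability of winning, the second terms have the same expected sum as $(v^+-\bar v)_+$ summed over wins. This expectation is at most
$$N_1+2\sum_{i=1}^IN_{i+1}\sqrt{L/N_i}+1\lesssim I\sqrt{LT}.$$

(b) *Lower bound.* Case 1 of Theorem 4.3 never uses that the queried sets are intervals, and its argument is valid for every $M$. It gives $\Omega(T/(M\log T))$. With $T$ single-round reports, a bidder can compute every subset sum. So Theorem 4.3 with $M=T$ gives $\Omega(\sqrt T/\log T)$.

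*Upper bound.* We may assume $M\ge3L$, since the loss is at most $T$. Let $g=\lfloor M/L\rfloor-1$. Run Algorithm 3.1 with $n=1$, replacing its reports and the construction of $R_s^\pm$ as follows.

Start with the bounds $0$ and $1$. Before each epoch $s'\in\{2,4,8,\dots\}$, group the bids by the value of $\lfloor g\widehat F_{s'}(b)\rfloor$. For the lowest bid $a$ of each group, request the total over past rounds with $d_t\le a\le b_t$. This uses at most $L(g+1)\le M$ reports.

By Fact A.1 and a union bound, these totals determine each $R(a)$ within $O(\sqrt{L/(c_{s'}(\ge a)+L)})$, except with probability $1/T$. For $b$ in the group of $a$, we have $0\le R(b)-R(a)\le F(b)-F(a)\le1/g+2\eta_{s'}$. For $s'\le s<2s'$, we thus obtain valid bounds $R_s^\pm$ in $[0,1]$ with
$$\sigma_s(b)\lesssim\sqrt{\frac L{c_{s'}(\ge b)+L}}+\frac1g+\eta_{s'}.$$

Steps 1–3 of the proof of Theorem 3.6 use only the validity of $R_s^\pm$. Apply (3.6) in epoch $s'$ and use $H_{s'}\ge H_s$. This gives (3.7) with $c_{s'}$ in place of $c_s$, up to a constant. By Cauchy–Schwarz,
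$$\sum_s\sigma_s(w_s)\lesssim L^{3/2}\sqrt T+\frac{LT}M,$$
and (3.5) completes the proof. ∎
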